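# A One-Dimensional Proof of the Regret Bound for Highly Smooth Derivative-free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an $\alpha$-strongly convex, $\beta$-Hölder function of $d$ variables from noisy values. Akhavan, Pontil and Tsybakov proved that a kernel-based projected gradient method has regret of order $(d^2/\alpha)T^{1/\beta}$ under adversarial noise. We give a simpler proof, with the same algorithm, tuning and constants. Once the search direction is frozen, the two queries of a step amount to one value of a function of one real variable, and the noise is its constant term. Two elementary estimates for this function replace the multivariate analysis of the gradient estimator. The resulting one-step inequality also yields the unconstrained theorem and, with a short addition, the optimal dimension factor $d^{2-2/\beta}$. Finally, we shorten the proof of the accompanying minimax lower bound.

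## 1 Introduction

An unknown function $f:\mathbb R^d\to\mathbb R$ is to be minimized over a closed convex set $\Theta$, using only noisy evaluations at points chosen sequentially. The following method benefits from smoothness of $f$ beyond the second order.

> **Algorithm 1.** Fix a kernel $K:[-1,1]\to\mathbb R$, numbers $\eta_t,h_t>0$ and a point $x_1\in\Theta$. For $t=1,\dots,T$:
>
> 1. Draw $r_t$ uniformly from $[-1,1]$ and $\zeta_t$ uniformly from the unit sphere. Observe $y_t=f(x_t+h_tr_t\zeta_t)+\xi_t$ and $y_t'=f(x_t-h_tr_t\zeta_t)+\xi_t'$.
> 2. Put $D_t=K(r_t)(y_t-y_t')/(2h_t)$ and $\hat g_t=d\,D_t\,\zeta_t$.
> 3. Put $x_{t+1}=\mathrm{Proj}_\Theta(x_t-\eta_t\hat g_t)$.

Spherical randomization comes from Nemirovski and Yudin [11], the kernel from Polyak and Tsybakov [13], and their combination from Bach and Perchet [6]. The main theorem of Akhavan, Pontil and Tsybakov [1, Theorem 3.1] bounds the regret of this method explicitly in all parameters. Its proof and the later analyses [12, 3] treat $\hat g_t$ as an estimator of the vector $\nabla f(x_t)$, and control it with multivariate expansions or with analysis on the sphere. We ask two questions:

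- (a) Can the theorem be proved by studying only the real number $D_t$?
- (b) What else does such a proof give?

**Contributions.** **i)** We prove the main theorem of [1] from a lemma on functions of one variable. The only fact used about the random unit vector $\zeta_t$ is $\mathbb E[\zeta_t\zeta_t^\top\mid x_t]=I/d$. **ii)** The same one-step inequality gives the unconstrained theorem of [1], with explicit constants and without a geometric recursion for the initial phase. **iii)** A second use of the scalar lemma lowers the dimension factor in the optimization error to $d^{2-2/\beta}$. **iv)** We obtain the lower bound of [1] from the reflections of one explicit function.

**Notation.** The norm and inner product are Euclidean, and $x^*$ minimizes $f$ over $\Theta$. Throughout, $T\ge2$, $\beta\ge2$ and $\alpha,L>0$. The integer $\ell$ is defined by $\ell<\beta\le\ell+1$, and $r$ is uniform on $[-1,1]$. We call $f$ $\alpha$-strongly convex if $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\frac\alpha2\|z-x\|^2$ for all $x,z$.

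**Organization.** Section 2 describes the reduction to one variable. Sections 3 and 4 give upper bounds, Section 5 gives the lower bound, and Section 6 compares the arguments with earlier ones. The entire proof of the main theorem is Appendix A followed by Appendix B.1.

## 2 Preliminaries

Write $P_x$ for the Taylor polynomial of $f$ of degree $\ell$ at $x$. The class $\mathcal F_{\alpha,\beta}(L)$ consists of the $\alpha$-strongly convex, $\ell$ times differentiable functions with

$$|f(z)-P_x(z)|\le L\|z-x\|^\beta\qquad\text{for all }x,z. \tag{1}$$

For the main theorem, (1) is needed only when $x\in\Theta$ and $\|z-x\|\le\max_th_t$. The kernel is fixed once $\beta$ is given, and satisfies

$$\mathbb E[rK(r)]=1,\qquad \mathbb E[r^jK(r)]=0\quad(0\le j\le\ell,\ j\neq1). \tag{2}$$

We put $\kappa=\mathbb E K(r)^2<\infty$ and $\kappa_\beta=\mathbb E\big[|r|^\beta|K(r)|\big]$.

**Assumption 2.1.** For each $t$, the variable $r_t$ is independent of $(x_t,\zeta_t,\xi_t,\xi_t')$, the direction $\zeta_t$ is independent of $x_t$, and both noises have second moment at most $\sigma^2$.

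**Assumption 2.2.** The gradient of $f$ is $\bar L$-Lipschitz on $\mathbb R^d$.

The noise may be biased and may depend on the past. Appendix C relates these conventions to the wording of [1].

Freeze $(x_t,\zeta_t,\xi_t,\xi_t')$ and define, for real $u$,

$$\varphi_t(u)=\tfrac12\big(f(x_t+u\zeta_t)-f(x_t-u\zeta_t)+\xi_t-\xi_t'\big). \tag{3}$$

Then

$$D_t=\frac{K(r_t)\varphi_t(h_tr_t)}{h_t},\qquad \varphi_t(0)=\frac{\xi_t-\xi_t'}2,\qquad \varphi_t'(0)=\langle\nabla f(x_t),\zeta_t\rangle .$$

Thus each step estimates the slope of $\varphi_t$ at zero from one exact value of $\varphi_t$. The lemma describing this estimate involves neither noise nor dimension.

**Lemma 2.3.** *Let $\varphi$ be differentiable on $[-h,h]$ and let $D=K(r)\varphi(hr)/h$.*

*(i) If $|\varphi(u)-p(u)|\le L|u|^\beta$ on $[-h,h]$ for a polynomial $p$ of degree at most $\ell$, then $|\mathbb ED-\varphi'(0)|\le\kappa_\beta Lh^{\beta-1}$.*

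*(ii) If $\varphi'$ is $\bar L$-Lipschitz, then $\mathbb ED^2\le\frac32\kappa\big(\varphi(0)^2/h^2+4\varphi'(0)^2+\bar L^2h^2\big)$.*

Averaging over the direction gives the inequality behind our upper bounds.

**Lemma 2.4.** *Let $f\in\mathcal F_{\alpha,\beta}(L)$ and let Assumptions 2.1 and 2.2 hold. For $x\in\Theta$ put $a_t=\mathbb E\|x_t-x\|^2$ and $\Delta_t=\mathbb E[f(x_t)-f(x)]$. Then*

$$\Delta_t\le\frac{a_t-a_{t+1}}{2\eta_t}-\frac\alpha4a_t+3\kappa d\,\eta_t\,\mathbb E\|\nabla f(x_t)\|^2+e_t, \tag{4}$$

*where*

$$e_t=\frac d\alpha(\kappa_\beta L)^2h_t^{2\beta-2}+\frac34\kappa d^2\eta_t\Big(\frac{\sigma^2}{h_t^2}+\bar L^2h_t^2\Big). \tag{5}$$

## 3 Upper bounds

We begin with the main theorem, which is Theorem 3.1 of [1].

**Theorem 3.1 (Constrained case).** *Let $f\in\mathcal F_{\alpha,\beta}(L)$ and let Assumptions 2.1 and 2.2 hold. Suppose that $\Theta$ is compact and $\|\nabla f\|\le G$ on $\Theta$. For $\sigma>0$, run Algorithm 1 with*

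$$\eta_t=\frac2{\alpha t},\qquad h_t=\Big(\frac{3\kappa\sigma^2}{2(\beta-1)(\kappa_\beta L)^2\,t}\Big)^{\frac1{2\beta}}.$$

*Then, for every $x\in\Theta$,*

$$\sum_{t=1}^T\mathbb E[f(x_t)-f(x)]\le\frac1\alpha\Big(d^2\big(A_1T^{1/\beta}+A_2\big)+A_3\,d\log T\Big), \tag{6}$$

*where*

$$A_1=3\beta(\kappa\sigma^2)^{\frac{\beta-1}\beta}(\kappa_\beta L)^{\frac2\beta},\qquad A_2=\bar c\,\bar L^2(\sigma/L)^{\frac2\beta}+\frac{9\kappa G^2}d,\qquad A_3=9\kappa G^2,$$

*and $\bar c$ is determined by $\beta$ and its kernel. The average $\bar x_T=\frac1T\sum_{t\le T}x_t$ has error $\mathbb E[f(\bar x_T)-f(x^*)]$ at most $1/T$ times the right side of (6).*

*For $\sigma=0$, both conclusions hold for all sufficiently small $h_t$, with $A_1=0$, $A_2=9\kappa G^2/d$ and $A_3=10\kappa G^2$.*

**Proof sketch.** For this $\eta_t$, the terms of (4) containing $a_t$ and $a_{t+1}$ telescope. What remains is a sum of powers of $t$, evaluated in Appendix B.1. ∎

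The proof applies unchanged to any unit directions with $\mathbb E[\zeta_t\zeta_t^\top]=I/d$, such as random coordinate vectors. It also allows the noise to depend on the current direction.

Now let $\Theta=\mathbb R^d$. Put $N=36\kappa\bar L^2d/\alpha^2$, and let $T_0$ be an integer in $[N-1,N]$; the proof in [1] takes $T_0=\lfloor N\rfloor$. Following [1], use

$$(\eta_t,h_t)=\Big(\frac1{\alpha T},\,T^{-\frac1{2\beta}}\Big)\ \text{ for }t\le T_0,\qquad(\eta_t,h_t)=\Big(\frac2{\alpha t},\,t^{-\frac1{2\beta}}\Big)\ \text{ for }t>T_0 .$$

**Theorem 3.2 (Unconstrained case).** *Let $f\in\mathcal F_{\alpha,\beta}(L)$, let Assumptions 2.1 and 2.2 hold, and suppose that $\alpha^2T>72\kappa\bar L^2d$. Put $M=(\kappa_\beta L)^2+\kappa(\bar L^2+\sigma^2)$. The average $\bar x_{T_0,T}$ of $x_{T_0+1},\dots,x_T$ satisfies*

$$\mathbb E[f(\bar x_{T_0,T})-f(x^*)]\le27\kappa\bar L^2\frac d{\alpha T}\|x_1-x^*\|^2+\frac{9\beta M}2\,\frac{d^2}\alpha\,T^{-\frac{\beta-1}\beta}. \tag{7}$$

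**Proof sketch.** In both phases, the gradient term in (4) is at most $\Delta_t/3$. Hence $a_t$ grows only additively in the first phase, and the second phase telescopes. See Appendix B.2. ∎

This is Theorem 3.2 of [1], with its unspecified constant equal to $\max(27,9\beta/2)$.

## 4 Improved dependence on the dimension

The first term of (5) contains $d$ rather than $d^2$. Multiplying $h_t$ in Theorem 3.1 by $d^{1/(2\beta)}$ therefore already gives the leading factor $d^{2-1/\beta}$ of [12, 2]. For spherical directions, this $d$ can be replaced by $\gamma^2$, where $\gamma=\kappa_\beta+2^\beta\sqrt\kappa$. To see this, one applies Lemma 2.3(i) again, now to the Taylor remainder.

**Theorem 4.1.** *Let $f$, $\Theta$ and the noise be as in Theorem 3.1, with (1) valid on $\mathbb R^d$, and let $T\ge d^2$. Take $\eta_t=\frac4{\alpha(t+1)}$ and $h_t=(d^2/T)^{1/(2\beta)}$. Then $\tilde x_T=\frac2{T(T+1)}\sum_{t\le T}t\,x_t$ satisfies*

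$$\mathbb E[f(\tilde x_T)-f(x^*)]\le\frac{(\gamma\kappa_\beta L)^2+6\kappa(4G^2+\bar L^2+\sigma^2)}\alpha\Big(\frac{d^2}T\Big)^{\frac{\beta-1}\beta}. \tag{8}$$

The proof is in Appendix B.3. It plays no role in the other theorems.

## 5 Lower bound

A sequential strategy observes $y_t=f(z_t)+\xi_t$. It chooses $z_t\in\mathbb R^d$ from the past queries and observations, by a possibly randomized rule that does not depend on $f$. In this section $\xi_t$ is independent of the past and $z_t$ jointly. Its distribution function $F$ satisfies, for some $0<I_0<\infty$ and $0<v_0\le\infty$,

$$\int\log\frac{dF(u)}{dF(u+v)}\,dF(u)\le I_0v^2\qquad(|v|<v_0). \tag{9}$$

**Theorem 5.1** ([1, Theorem 6.1]). *Let $\Theta$ be the unit ball and let $G>2\alpha$. If $\beta=2$, suppose that $2L\ge(1+\delta)\alpha$ for a fixed $\delta\in(0,1]$; otherwise put $\delta=1$. Let $\mathcal F'$ consist of the $f\in\mathcal F_{\alpha,\beta}(L)$ whose global minimizer lies in $\Theta$ and for which $\|\nabla f\|\le G$ on $\Theta$. Every sequential strategy satisfies*

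$$\sup_{f\in\mathcal F'}\mathbb E[f(z_T)-f(x^*)]\ge C\min\Big(\max(\alpha,T^{-\frac12+\frac1\beta}),\ \frac d{\sqrt T},\ \frac d\alpha T^{-\frac{\beta-1}\beta}\Big), \tag{10}$$

$$\sup_{f\in\mathcal F'}\mathbb E\|z_T-x^*\|^2\ge C\min\Big(1,\ \frac d{T^{1/\beta}},\ \frac d{\alpha^2}T^{-\frac{\beta-1}\beta}\Big), \tag{11}$$

*where $C>0$ depends only on $\min(1,G/2,L)$, $\delta$, $I_0$ and $v_0$.*

The proof is in Appendix B.4. The condition at $\beta=2$ is implicit in [1]; see Appendix C.

## 6 Discussion and related work

The table lists the tools used to control one step of Algorithm 1 in the proofs known to us.

| Proof | Mean | Second moment |
|---|---|---|
| Akhavan, Pontil, Tsybakov [1] | multi-index expansion of $\hat g_t$ | another multivariate expansion and two nested splittings, in two versions |
| Novitskii, Gasnikov [12] | the same expansion, tested against $x_t-x$ | concentration on the sphere |
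| Akhavan, Chzhen, Pontil, Tsybakov [3] | Stokes' formula and a surrogate function | Poincaré inequality on the sphere |
| This paper | $\mathbb E[K(r)p(hr)]=hp'(0)$ | integration of $\varphi'$ over an interval |

The result of [12] also assumes a Lipschitz bound on a neighborhood of $\Theta$, and [3] measures smoothness by operator norms of derivatives. In the unconstrained case, [1] controls the initial phase by solving a geometrically growing recursion and bounding its growth factor. That step disappears here.

The simplification lies in the reduction (3), and in completing the square along the search line before averaging over directions. The remaining ingredients are known. The telescoping argument, which [1] also uses, is that of Hazan, Agarwal and Kale [9]. The kernel identity is due to [13], and scalar Taylor estimates along coordinate axes appear, for other estimators, in [2, 5]. Finite differences are treated as inexact directional derivatives in [8], and general isotropic directions are used in [7]. Novitskii and Gasnikov [12] observed that isotropy saves a factor $d$ in the squared bias.

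The rate in (8) was obtained in [3] under operator-norm smoothness. For the class (1) and general $\beta$, the best earlier exponent of $d$ known to us is $2-1/\beta$; see [4, Remark 5.2]. For $\beta>2$, Zhang et al. [16] prove a lower bound of order $\min\{1,(d^2/T)^{(\beta-1)/\beta}\}$. It holds under standard Gaussian noise, on a subclass of $\mathcal F_{1,\beta}(1)$ with $\bar L=3$ and minimizers in the unit ball. Hence the dependence of (8) on $d$ and $T$ is optimal. In its proof, the remainder estimate is a form of the classical converse of Taylor's theorem, the reflection is a standard symmetrization, and the weighted average comes from [10].

The proof of Theorem 5.1 keeps the strategy of [1], namely Assouad's hypercube argument [14] applied to perturbations of the kind used in [13]. It dispenses with the cutoff function, the nearest-vertex estimator and the separate treatment of small $\alpha$. Trigonometric perturbations were used for $\beta=3$ in [15]. We do not revisit the kernel-free method for $\beta=2$ in [1, Section 5].

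# Supplementary material

## A Auxiliary results

**Proof of Lemma 2.3.** (i) Since $\beta>1$, we have $p'(0)=\varphi'(0)$, so (2) gives $\mathbb E[K(r)p(hr)]=h\varphi'(0)$. Replacing $p$ by $\varphi$ changes this expectation by at most $\kappa_\beta Lh^\beta$.

(ii) Integrating $|\varphi'(u)|\le|\varphi'(0)|+\bar L|u|$ gives $|\varphi(hr)|\le|\varphi(0)|+h|\varphi'(0)|+\bar Lh^2/2$. Now use $(a+b+c)^2\le\frac32a^2+6b^2+6c^2$, which is Cauchy–Schwarz with $\frac23+\frac16+\frac16=1$. ∎

**Proof of Lemma 2.4.** Put $s=\langle\nabla f(x_t),\zeta_t\rangle$ and $w=\langle x_t-x,\zeta_t\rangle$. Since $\mathbb E[\zeta_t\zeta_t^\top\mid x_t]=I/d$,

$$d\,\mathbb E[sw]=\mathbb E\langle\nabla f(x_t),x_t-x\rangle,\qquad d\,\mathbb Ew^2=a_t,\qquad d\,\mathbb Es^2=\mathbb E\|\nabla f(x_t)\|^2 .$$

By strong convexity, and because projection does not increase the distance to $x$,

$$\Delta_t\le d\,\mathbb E[sw]-\frac\alpha2a_t,\qquad a_{t+1}\le a_t-2\eta_td\,\mathbb E[wD_t]+\eta_t^2d^2\,\mathbb ED_t^2 .$$

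Let $\mathbb E_r$ denote integration over $r_t$ alone, and put $b=s-\mathbb E_rD_t$. The two inequalities combine to

$$\Delta_t\le\frac{a_t-a_{t+1}}{2\eta_t}-\frac\alpha4a_t+d\,\mathbb E\Big[bw-\frac\alpha4w^2\Big]+\frac{\eta_td^2}2\,\mathbb ED_t^2 . \tag{12}$$

Apply Lemma 2.3 to $\varphi_t$, conditionally on $(x_t,\zeta_t,\xi_t,\xi_t')$. The polynomial $p$ is obtained by writing $P_{x_t}$ for $f$ in (3), and $\varphi_t'$ is $\bar L$-Lipschitz by Assumption 2.2. As $\varphi_t'(0)=s$ and $\mathbb E\varphi_t(0)^2\le\sigma^2$,

$$bw-\frac\alpha4w^2\le\frac{b^2}\alpha\le\frac{(\kappa_\beta L)^2h_t^{2\beta-2}}\alpha,\qquad\mathbb ED_t^2\le\frac32\kappa\Big(\frac{\sigma^2}{h_t^2}+4\,\mathbb Es^2+\bar L^2h_t^2\Big).$$

Substitution in (12) gives (4). All expectations are finite by induction, since $a_t<\infty$ implies in turn that $\mathbb Es^2$, $\mathbb ED_t^2$ and $a_{t+1}$ are finite. ∎

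## B Proofs

### B.1 Proof of Theorem 3.1

For $\eta_t=2/(\alpha t)$, the first two terms on the right of (4) equal $\frac\alpha4\big((t-1)a_t-ta_{t+1}\big)$. Their sum over $t$ is nonpositive, so

$$\alpha\sum_{t=1}^T\Delta_t\le6\kappa G^2d(1+\log T)+d^2\sum_{t=1}^T\Big[(\kappa_\beta L)^2h_t^{2\beta-2}+\frac{3\kappa\sigma^2}{2th_t^2}+\frac{3\kappa\bar L^2h_t^2}{2t}\Big]. \tag{13}$$

Let $\sigma>0$ and $\theta=\frac3{2(\beta-1)}$. By the choice of $h_t$, the second term in the bracket is $\beta-1$ times the first. Together they equal

$$\beta\theta^{1-1/\beta}(\kappa\sigma^2)^{1-1/\beta}(\kappa_\beta L)^{2/\beta}\,t^{1/\beta-1}.$$

The weighted arithmetic–geometric mean inequality gives $\beta\theta^{1-1/\beta}\le(\beta-1)\theta+1=\frac52$. Since $\sum_{t\le T}t^{1/\beta-1}\le\beta T^{1/\beta}$, these terms sum to at most $A_1T^{1/\beta}$.

Since $\sum_tt^{-1-1/\beta}\le\beta+1$, the third terms sum to at most $\bar c\bar L^2(\sigma/L)^{2/\beta}$, where $\bar c=\frac32(\beta+1)\kappa(\theta\kappa/\kappa_\beta^2)^{1/\beta}$. This proves (6).

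If $\sigma=0$, the sum in (13) is at most $3\kappa G^2/d$ for all small enough $h_t$, which again gives (6). Here we may assume $G>0$, since otherwise $\Theta$ is a single point. In both cases, Jensen's inequality gives the bound for $\bar x_T$. ∎

### B.2 Proof of Theorem 3.2

Take $x=x^*$, so that $\mathbb E\|\nabla f(x_t)\|^2\le\bar L^2a_t$ and $\Delta_t\ge\alpha a_t/2$. Since $T>2N$ and $T_0+1\ge N$, we have $\eta_t\le2/(\alpha N)$ for every $t$. The gradient term in (4) is therefore at most $\alpha a_t/6\le\Delta_t/3$, and

$$0\le\frac23\Delta_t\le\frac{a_t-a_{t+1}}{2\eta_t}-\frac\alpha4a_t+e_t .$$

For $t\le T_0$ this gives $a_{t+1}\le a_t+2e_t/(\alpha T)$. For $t>T_0$ it telescopes as in B.1. Hence

$$\frac23\sum_{t=T_0+1}^T\Delta_t\le\frac{\alpha T_0}4a_{T_0+1}+\sum_{t=T_0+1}^Te_t\le\frac{\alpha N}4a_1+\sum_{t=1}^Te_t .$$

In both phases $\eta_t\le2h_t^{2\beta}/\alpha$ and $h_t\le t^{-1/(2\beta)}\le1$. Thus $e_t\le\frac{3Md^2}{2\alpha}t^{1/\beta-1}$, and the last sum is at most $\frac{3\beta Md^2}{2\alpha}T^{1/\beta}$. Dividing by $\frac23(T-T_0)\ge T/3$ and applying Jensen's inequality gives (7). ∎

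### B.3 Proof of Theorem 4.1

We sharpen the bound on $d\,\mathbb E[bw]$ in (12). Write $h=h_t$, condition on $x_t$, and put $R(v)=(f-P_{x_t})(x_t+v)$.

For $v\ne0$ and a unit vector $n$, the function $u\mapsto R(v+un)$ satisfies the hypothesis of Lemma 2.3(i), by (1) at the point $x_t+v$. Its absolute value is at most $L(2\|v\|)^\beta$ for $|u|\le\|v\|$. The lemma with bandwidth $\|v\|$, together with $\mathbb E|K(r)|\le\sqrt\kappa$, therefore gives

$$\|\nabla R(v)\|\le\gamma L\|v\|^{\beta-1}.$$

This also holds at $v=0$. By (2),

$$b=b(\zeta_t),\qquad b(\zeta)=-\frac1{2h}\,\mathbb E_r\big[K(r)\big(R(hr\zeta)-R(-hr\zeta)\big)\big].$$

The gradient bound on the ball of radius $h|r|$ shows that $b(\cdot)$ is Lipschitz on the sphere, with constant $\Lambda=\gamma\kappa_\beta Lh^{\beta-1}$.

Let $\rho=\|x_t-x\|>0$, and let $\zeta'$ be the reflection of $\zeta_t$ in the hyperplane orthogonal to $x_t-x$. This reflection preserves the law of $\zeta_t$, changes the sign of $w$, and satisfies $\|\zeta_t-\zeta'\|=2|w|/\rho$. Hence

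$$d\,\mathbb E[bw\mid x_t]=\frac d2\,\mathbb E\big[(b(\zeta_t)-b(\zeta'))w\mid x_t\big]\le\frac{d\Lambda}\rho\,\mathbb E[w^2\mid x_t]=\Lambda\rho .$$

The resulting bound is trivial when $\rho=0$. Since $\Lambda\rho-\alpha\rho^2/4\le\Lambda^2/\alpha$, inequality (4) holds with the first term of (5) replaced by $\Lambda^2/\alpha$.

Take $x=x^*$ and multiply this inequality by $t$. Using $t\eta_t\le4/\alpha$ and $h\le1$, we get

$$t\Delta_t\le\frac\alpha8\big((t-1)t\,a_t-t(t+1)a_{t+1}\big)+\frac{t\Lambda^2}\alpha+\frac{3\kappa d^2}{\alpha h^2}(4G^2+\bar L^2+\sigma^2).$$

Sum over $t$ and divide by $T(T+1)/2$. Jensen's inequality and the identity $d^2/(Th^2)=h^{2\beta-2}$ give (8). ∎

### B.4 Proof of Theorem 5.1

Put $h=T^{-1/(2\beta)}$, $\mu=\min(1,G/2,L)$ and $\lambda=\max(\alpha,\mu h^{\beta-2})$. Set

$$c=\min\Big(\frac{\delta\mu}2,\ \frac{v_0}4,\ \frac1{\sqrt{8I_0}}\Big),\qquad\varepsilon=c\min\Big(h^{\beta-1},\frac\lambda{\sqrt d}\Big).$$

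For $\omega\in\{-1,1\}^d$ define

$$f_\omega(x)=\sum_{i=1}^dq(\omega_ix_i),\qquad q(u)=\Big(1+\frac\delta2\Big)\frac{\lambda u^2}2-\varepsilon h\sin\frac uh .$$

*Membership in $\mathcal F'$.* Since $\varepsilon/h\le\delta\lambda/2$, we have $\lambda\le q''\le(1+\delta)\lambda$, so $f_\omega$ is $\lambda$-strongly convex. As $q'(0)=-\varepsilon$, the minimizer $m$ of $q$ lies in $[\varepsilon/(2\lambda),\varepsilon/\lambda]$. The minimizer $m\omega$ of $f_\omega$ thus has norm at most $c\le1/2$. On $\Theta$ we have $\|\nabla f_\omega\|\le\frac32\lambda+\varepsilon\sqrt d\le2\lambda\le G$.

For $\beta=2$, condition (1) follows from $(1+\delta)\lambda\le2L$. For $\beta>2$, the quadratic part has no Taylor remainder. The $\ell$-th derivative of the sine is $(\beta-\ell)$-Hölder with constant 2, so the remainder of $f_\omega$ at an increment $v$ is at most $2\varepsilon h^{1-\beta}\sum_i|v_i|^\beta\le L\|v\|^\beta$.

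*Testing the signs.* Let $\mathbf P_\omega$ be the law of $(z_t,y_t)_{t\le T}$ under $f_\omega$. If $\omega$ and $\omega'$ differ only in coordinate $i$, then $|f_\omega-f_{\omega'}|\le2\varepsilon h\le2c/\sqrt T<v_0$ everywhere. The query rule is the same under both laws, so the chain rule and (9) give $\mathrm{KL}(\mathbf P_\omega,\mathbf P_{\omega'})\le4c^2I_0\le\frac12$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$,

$$\mathbf P_\omega(\omega_iz_{T,i}\le0)+\mathbf P_{\omega'}(\omega_i'z_{T,i}\le0)\ge1-\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega'})\ge\frac12 .$$

Each coordinate with $\omega_iz_{T,i}\le0$ contributes at least $m^2$ to $\|z_T-m\omega\|^2$. Summing over $i$ and averaging over $\omega$, we find an $\omega$ with

$$\mathbf E_\omega\|z_T-m\omega\|^2\ge\frac{dm^2}4\ge\frac{c^2}{16}\min\Big(1,\frac{dh^{2\beta-2}}{\lambda^2}\Big).$$

The expected optimization error is at least $\lambda/2$ times this quantity. Finally, $\mu\bar\alpha\le\lambda\le\bar\alpha$, where $\bar\alpha=\max(\alpha,h^{\beta-2})$. Substituting $h=T^{-1/(2\beta)}$ gives (10) and (11) with $C=\mu c^2/32$. ∎

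## C Comments on [1]

We have stated the hypotheses in the form in which the proofs of [1] use them.

1. **Kernel moments.** They are written in [1] as integrals $\int\cdots du$ and evaluated as expectations over $r$. We use expectations throughout. Our proofs remain valid if $\kappa$ and $\kappa_\beta$ are replaced by larger numbers.

2. **Domain of (1).** The condition is written in [1] for $x,z\in\Theta$. It is applied there, as here, at query points that may leave $\Theta$.

3. **Independence.** The noise assumption of [1] has to be read as independence from the pair $(r_t,\zeta_t)$, given $x_t$. This implies Assumption 2.1. Separate independence would not suffice for the bias lemma of [1]. Indeed, $\xi_t=\sigma\,\mathrm{sign}(r_t\zeta_{t,1})$ and $\xi_t'=0$ produce a bias proportional to $\sigma/h_t$ when $K(r)=3r$.

4. **Constants in the lower bound.** For $\beta=2$ the class is empty if $\alpha>2L$. The test functions of [1] have quadratic part $(1+\delta)\alpha\|x\|^2/2$, so they also require $2L\ge(1+\delta)\alpha$. The dependence of $C$ on small values of $G$ is unavoidable, because $z_T=0$ has optimization error at most $G$.
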